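# The Fisher information at every neural noise level determines the optimal power-law code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tatsukawa and Teramae studied population codes whose covariance spectrum decays as $n^{-\alpha}$. In a Gaussian approximation, they found that the Fisher information about a $D$-dimensional stimulus is constant below $\alpha_c=1+2/D$, so that an energy cost selects $\alpha_c$. We treat the same model without the approximation. We determine the logarithm of the information lost in encoding, up to a square-root error, uniformly in the exponent and the neural noise strength. The true plateau ends at $\alpha=1$. At fixed gain and weak noise, we prove the earlier formula as a limit and find the displacement of the optimum from $\alpha_c$, which decays only logarithmically. If the gain is also optimized, the best exponent is $1+(2+o(1))/(D\log(1/\gamma))$ as the price $\gamma$ of energy tends to zero.

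## I. INTRODUCTION

A sensory population must divide a limited amount of activity between coarse and fine features of its input. In mouse visual cortex, Stringer et al. found that the variance of the $n$th principal component decays as $n^{-\alpha}$, with $\alpha$ near $\alpha_c=1+2/D$ [1]. They also showed that a slower decay makes the neural manifold non-differentiable.

Tatsukawa and Teramae proposed an explanation of this exponent [2]. They considered a Fourier code with input noise and neural noise, and linearized the response in the input noise. The resulting Fisher information has the saturating form known from information-limiting correlations [3], and it is constant for $\alpha\le\alpha_c$. Since steeper spectra are cheaper, a small energy cost puts the optimum at $\alpha_c$. A later account of criticality through efficient coding also assumes Gaussian responses [4].

The linearization, however, uses the tangent vector of the manifold, whose length is infinite throughout the claimed plateau. Moreover, the optimum depends on the small difference between the information and its ceiling. The approximation does not control this difference.

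Classical results cover two neighboring problems. For a fixed non-differentiable signal, estimation rates in vanishing noise are known [5,6]. For nearly orthogonal signals, the error decays exponentially in the energy, at a rate set by the reliability function of the Gaussian channel [7–9]. Exponential precision is also known for grid codes [10]. These results do not give the information of the power-law code uniformly in $\alpha$, which the optimization requires.

Here we obtain such uniform estimates by treating the log-likelihood as a Gaussian field with many scales. We borrow the scale decomposition of the generalized random energy model [11], which has been applied to hierarchical codes [12], and the truncated moment method for Gaussian multiplicative chaos [13,14]. We prove that (i) an explicit sum over the spectrum gives the lost information at every neural noise level; (ii) at fixed gain, the formula and the optimum of Ref. [2] are weak-noise limits with explicit corrections; and (iii) with adjustable gain, the optimal exponent tends to $1$ at an explicit rate in every dimension.

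## II. RESULTS

### A. Statistical estimation with a general spectrum

We use the model of Ref. [2], with infinitely many neurons and a general spectrum $\lambda_n\ge0$. The stimulus $\theta\in(\mathbb R/2\pi\mathbb Z)^D$ reaches the neurons as $\phi=\theta+\eta$, where $\eta\sim\mathcal N(0,\sigma_1^2\mathrm{Id})$. A frequency $k\in\mathbb Z^D\setminus\{0\}$ has rank $n(k)=\#\{l\in\mathbb Z_{\ge0}^D:|l|<|k|\}$. Each pair $\pm k$ is carried by two neurons,

$$r_k=\big(2^{1-D}\lambda_{n(k)}\big)^{1/2}(\cos k\cdot\phi,\ \sin k\cdot\phi)+\xi_k,\tag{1}$$

with independent noise $\xi_k\sim\mathcal N(0,\sigma_0^2\mathrm{Id})$. The Fisher information matrix of the response $r$ is a scalar $I$ times the identity. The energy and the performance are

$$E=2^{-D}\sum_{k\ne0}\lambda_{n(k)},\qquad J=I-\gamma E.\tag{2}$$

The power-law code with gain $c>0$ has $\lambda_n=c^2n^{-\alpha}$. Define

$$Z(\alpha)=2^{-D}\sum_{k\neq0}n(k)^{-\alpha},\qquad S_N(\alpha)=2^{-D}\sum_{1\le n(k)\le N}k_1^2\,n(k)^{-\alpha}.$$

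Reference [2] evaluates $Z$ as $\zeta(\alpha)$ and $S_\infty$ as $\beta\zeta(\alpha-2/D)$, where $\beta=4/(DV_D^{2/D})$ and $V_D$ is the volume of the unit ball. These expressions are exact for $D=1$ and have the correct poles for all $D$. We keep the lattice sums. For $c=1$, the formula of Ref. [2] is

$$I_{\rm G}(N)=\frac{S_N}{\sigma_0^2+\sigma_1^2S_N},\tag{3}$$

and $I_{\rm G}(\infty)=1/\sigma_1^2$ for $\alpha\le\alpha_c$.

Let $f$ be the density of $\eta_1$ modulo $2\pi$, and let $s=-f'/f$. The information in the noisy input is $I_{\rm in}=\mathbb E\,s(\eta_1)^2$. The missing-information principle [15] gives the exact relations

$$\Delta:=I_{\rm in}-I=\mathbb E\operatorname{Var}\big(s(\eta_1)\mid r\big),\qquad \frac1{\sigma_1^2}-I=\frac{\mathbb E\operatorname{Var}(\eta_1\mid r)}{\sigma_1^4}\tag{4}$$

(Supplemental Material, Sec. I). We call $\Delta$ the deficit.

### B. The deficit at every neural noise level

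The signal-to-noise ratio per logarithmic unit of rank is $z_n=n\lambda_n/(2\sigma_0^2)$. We call a spectrum *admissible* if $z_n$ is non-increasing. All power laws with $\alpha\ge1$, and all their truncations, are admissible. Define

$$R(z)=\begin{cases}0&z\le1,\\(\sqrt z-1)^2&1\le z\le4,\\ z/2-1&z\ge4,\end{cases}\qquad \psi(z)=\min\{R(z),\,2/D\}.\tag{5}$$

Here $R$ is the reliability function of a wideband Gaussian channel of capacity $z$ used at unit rate [7,8]. The function $\psi$ saturates at $z_s=6$ for $D=1$ and at $z_s=(1+\sqrt{2/D})^2$ for $D\ge2$.

**Theorem 1.** *Fix $z_-\in(0,1)$. Consider an admissible spectrum with $z_n\le z_-$ for some $n$. Let $n_-$ be the first such $n$, and let $n_s$ be the first $n$ with $z_n\le z_s$. Put*

$$T=1+\log n_-,\qquad \omega=\max\Big\{1,\ \max_{n<n_s}z_n(n/n_s)^{2/D}\Big\}.$$

*Then, with $C$ depending only on $D$, $\sigma_1$ and $z_-$,*

$$-C\sqrt T\ \le\ \log\frac1\Delta-\sum_{n\ge1}\frac{\psi(z_n)}n\ \le\ C\sqrt T+\log\omega.\tag{6}$$

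Each band of frequencies thus contributes as a separate channel, and bands with $z_n\le1$ contribute nothing at leading order. The information in Eq. (6) is attained by maximizing a weighted linear readout that ignores those bands (Supplemental Material, Secs. II and III).

For the power-law code, put

$$z=\frac{c^2}{2\sigma_0^2},\qquad G(z)=\int_0^z\psi(y)\frac{dy}y,\qquad \epsilon=\min\{\alpha,\alpha_c\}-1.$$

**Theorem 2.** *For every $\alpha>1$, every gain and every neural noise strength,*

$$\left|\log\frac1\Delta-\frac{G(z)}\epsilon\right|\le C(D,\sigma_1)\sqrt{\frac{\log(2+z)}{\epsilon}}.\tag{7}$$

*If $\alpha<1$, or if $\alpha=1$ and $z>1$, then $\Delta=0$. If $z<1$, then $\inf_{\alpha\ge1}\Delta>0$.*

The plateau therefore ends at $\alpha=1$ for every $D$. For $z<1$ the information jumps there. For $z>1$ it joins the plateau faster than any power, with $\Delta=\exp[-(G(z)+o(1))/(\alpha-1)]$.

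For fixed $\alpha>1$ and $\sigma_0\to0$, Eq. (7) gives $\Delta=\sigma_0^{4/(D\epsilon)+o(1)}$, in agreement with the classical rates [5,6]. The decay rate is constant above $\alpha_c$ and keeps improving below it.

### C. At fixed gain the optimum is displaced from the critical exponent

We now take the setting of Ref. [2]. The gain is $c=1$, and both noise strengths tend to zero with $\rho=\sigma_0/\sigma_1$ fixed. Put

$$N=\sigma_0^{-D},\qquad L=\log N,\qquad h(x)=\frac{x}{1-e^{-x}},\quad h(0)=1.$$

As in Ref. [2], we measure the price of energy in units of $\gamma_c=\sigma_0^2/(\beta\sigma_1^4|Z'(\alpha_c)|)$. Define

$$q(\alpha)=\frac{Z(\alpha_c)-Z(\alpha)}{|Z'(\alpha_c)|},\qquad g_*=\inf_{\alpha>\alpha_c}\frac{\beta}{(\rho^2+S_\infty(\alpha))\,q(\alpha)}\in(0,1].$$

**Theorem 3.** *(a) For each fixed $x_0>0$, uniformly over $\alpha\ge\alpha_c-x_0/L$, the infinite population satisfies*

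$$\frac1{\sigma_1^2}-I=(1+o(1))\Big(\frac1{\sigma_1^2}-I_{\rm G}(N)\Big).\tag{8}$$

*For $\alpha=\alpha_c+x/L$ with $x$ bounded, this equals $(1+o(1))\,\sigma_0^2h(x)/(\beta\sigma_1^4L)$.*

*(b) Let $\gamma=g\gamma_c$ with $0<g<g_*$ fixed. For weak noise, $J$ has a maximizer over $\alpha>1$, and every maximizer satisfies*

$$\alpha^*=1+\frac2D+\frac{x_g+o(1)}{D\log(1/\sigma_0)},\qquad\text{where } h'(x_g)=g.\tag{9}$$

*The sign of $x_g$ is that of $g-1/2$.*

*(c) If $g>g_*$, then for weak noise some fixed exponent above $\alpha_c$ outperforms all exponents in a fixed neighborhood of $\alpha_c$.*

The proof is in Supplemental Material, Sec. IV. Since $I$ is non-increasing in $\alpha$, part (a) gives $I/I_{\rm G}(\infty)\to1$ for every fixed $\alpha$. This proves the formula of Ref. [2] as a limit. For the distance to the ceiling to be correct near $\alpha_c$, the population size must be replaced by $\sigma_0^{-D}$. The kink $\max\{x,0\}$ then becomes the smooth function $h(x)$.

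For example, Fig. 4 of Ref. [2] uses $\rho=1$ and $g=1/10$. For $D=1$ these values give

$$\alpha^*=3-\frac{|x_g|+o(1)}{\log(1/\sigma_0)},\qquad |x_g|\approx3.19,$$

so the optimal manifold is non-differentiable. In this example $0.32<g_*<0.5$. The condition $g<1$ given in Ref. [2] therefore does not ensure a global optimum near $\alpha_c$.

### D. With adjustable gain the optimal exponent approaches one

The gain also costs energy, so it is natural to optimize it. We fix arbitrary $\sigma_0,\sigma_1>0$, let $\gamma\to0$, and write $\Gamma=\log(1/\gamma)$. Let $z^*$ solve $G(z^*)=2/D$. With $\kappa=\sqrt{2/D}$,

$$z^*=\begin{cases}6e\sqrt{3/8}&D=1,\\ (1+\kappa)^2\exp\!\big[2(\kappa-\log(1+\kappa))/\kappa^2\big]&D\ge2.\end{cases}\tag{10}$$

**Theorem 4.** *(a) For small $\gamma$, $J$ has a maximizer over $c>0$ and $\alpha>1$. Every maximizer satisfies*

$$\alpha^*=1+\frac{2}{D\,\Gamma}\big(1+O(\Gamma^{-1/4})\big),\qquad \frac{c^2}{2\sigma_0^2}=z^*+O(\Gamma^{-1/4}),\tag{11}$$

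*and $I_{\rm in}-J=(1+o(1))Dz^*\sigma_0^2\,\gamma\Gamma$.*

*(b) Suppose that an admissible spectrum brings $J$ within $\gamma$ of its supremum over all admissible spectra. Then $E=(1+o(1))Dz_s\sigma_0^2\Gamma$. At rank $n=\lfloor\gamma^{-x}\rfloor$, we have $z_n\to z_s$ for fixed $0<x<D/2$, and $z_n\to0$ for fixed $x>D/2$.*

The proof is in Supplemental Material, Sec. V. For comparison, Eq. (7) shows that the critical code with its best gain has $I_{\rm in}-J=\gamma^{1/2+o(1)}$. The optimum (11) reduces this loss to order $\gamma\log(1/\gamma)$.

Part (b) does not assume a power law. Among all admissible shapes, the trade-off selects $\lambda_n\approx2z_s\sigma_0^2/n$, cut off at rank $\gamma^{-D/2+o(1)}$. For $D=1$, this gives $\log(1/\Delta)\sim E/(6\sigma_0^2)$, which matches Burnashev's optimal mean-square error exponent for a scalar parameter [9].

## III. DISCUSSION

The exact Fisher information separates two edges. At $\alpha=1$ the population begins to lose information. At $\alpha_c$ the dependence of the loss on the neural noise changes. The trade-off selects the neighborhood of $\alpha_c$ when the gain is fixed and the price of energy is a sufficiently small fixed fraction of $\gamma_c$. It selects the neighborhood of $1$ when the gain is adjustable and energy is cheap.

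The two edges are close for high-dimensional stimuli, so low-dimensional stimuli are the better test. Within this model, the exponents near $\alpha_c$ reported for such stimuli [1] fit the fixed-gain regime.

Our results have several limits. Theorems 1 and 2 determine $\log\Delta$ but not the prefactor of $\Delta$. Their constants depend on $D$ and $\sigma_1$, so they do not describe a joint limit with $D\to\infty$. We have assumed isotropic input noise and left out the single point $\alpha=z=1$. Theorem 4(b) concerns admissible Fourier codes only. Correlated or Poisson neural noise would need a different analysis.

---

# Supplemental Material

The constant $C$ may change from line to line. In Secs. I–III it depends only on $D$, $\sigma_1$ and $z_-$.

## I. DERIVATION OF THE EXACT FISHER INFORMATION AND OF THE READOUT STATISTICS

### A. The score

The likelihood ratio of $\theta'$ to $\theta$ is $\mathbb E[\prod_if(\phi_i-\theta_i')/f(\phi_i-\theta_i)\mid r]$, also for infinitely many neurons. Since $f$ is smooth and positive, we may differentiate, and the score is $\mathbb E[s(\eta_i)\mid r]$. Moreover, $s(\eta_i)$ is the conditional mean of $\eta_i/\sigma_1^2$ given $\eta$ modulo $2\pi$, so the score also equals $\mathbb E[\eta_i\mid r]/\sigma_1^2$. The law of total variance gives Eq. (4).

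Translations, coordinate reflections and coordinate permutations act orthogonally on the response. Hence the Fisher matrix is scalar and independent of $\theta$.

Equation (4) expresses $\Delta$ as the minimum mean-square error for a bounded variable. This has three consequences.

- Lowering the $\lambda_n$ cannot decrease $\Delta$, because the weaker response can be simulated by scaling and adding noise.
- The deficits of the finite truncations converge to $\Delta$, by martingale convergence.
- For $\alpha>1$, $\Delta$ is continuous in $(c,\alpha)$. Indeed, the mean response is continuous in $\ell^2$ uniformly in $\phi$, so the law of $(\eta,r)$ is continuous in total variation.

### B. Linear readouts

Lattice counting gives $n(k)=2^{-D}V_D|k|^D+O(|k|^{D-1})$. Define the scale $t(k)=D^{-1}\log n(k)$. Then $|k|\asymp e^{t(k)}$, and

$$\sum_{t(k)<t}\frac{2^{-D}}{n(k)}=Dt+O(1)\qquad(t\ge0).\tag{S1}$$

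Write $z(t)=z_{\lfloor e^{Dt}\rfloor}$. Under the assumptions of Theorem 1, $z(t)\le z_-$ for $t\ge T$, and

$$\sum_n\frac{\psi(z_n)}n=D\int_0^\infty\psi(z(t))\,dt+O(1).\tag{S2}$$

For a function $y(t)$, let

$$K_y(u)=\sum_{k\ne0}2^{1-D}\,\frac{y(t(k))}{n(k)}\cos k\cdot u.$$

Suppose that $0\le y\le C$, and that $y$ is non-increasing on $[t',t'')$ and zero elsewhere. Then, for $u\in[-\pi,\pi]^D$,

$$K_y(0)=2D\int y\,dt+O(1),\tag{S3}$$

$$0\le K_y(0)-K_y(u)\le Ce^{2t''}|u|^2,\tag{S4}$$

$$|K_y(u)|\le Ce^{-t'}/|u|.\tag{S5}$$

Equation (S3) follows from (S1) by summation by parts, and (S4) follows from $1-\cos x\le x^2/2$.

For (S5), choose a coordinate with $|u_i|\ge|u|/\sqrt D$ and fix the other coordinates $k'$ of $k$. The coefficients are radially non-increasing on their support, so their total variation in $k_i$ is at most $C\max\{|k'|,e^{t'}\}^{-D}$. The partial sums of $\cos k\cdot u$ over $k_i$ are bounded by $\pi/|u_i|$. Summing by parts, and then over $k'\in\mathbb Z^{D-1}$, proves (S5).

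For a weight $a(t)$ of bounded support, define the readout

$$W_a(u)=\sum_{\text{pairs }\pm k}\Big(\frac{2^{2-D}}{n(k)}\Big)^{1/2}a(t(k))\,\frac{r_k\cdot(\cos k\cdot u,\ \sin k\cdot u)}{\sigma_0}.$$

Given $\phi$, the readouts are jointly Gaussian, with

$$\mathbb E\,W_a(u)=K_{a\sqrt z}(u-\phi),\qquad \operatorname{Cov}\big(W_a(u),W_b(u')\big)=K_{ab}(u-u').$$

In particular, weights with disjoint supports give independent fields.

Both bounds in Theorem 1 use the splitting $\sqrt z=a+b$ given by

$$(a,b)=\begin{cases}(0,\sqrt z)&z\le1,\\(\sqrt z-1,\,1)&1\le z\le4,\\(\sqrt z/2,\sqrt z/2)&z\ge4.\end{cases}\tag{S6}$$

Both parts are non-decreasing in $z$. Put $\mu(a)=2a$ for $a\le1$ and $\mu(a)=1+a^2$ for $a\ge1$. Checking the three cases gives

$$R(z)=2a\sqrt z-a^2-\mu(a)=a^2+(b^2-1)_+.\tag{S7}$$

We also use two standard Gaussian facts.

*Tilting.* If $U$ and $Y$ are jointly Gaussian, reweighting by $e^U/\mathbb Ee^U$ shifts the mean of $Y$ by $\operatorname{Cov}(U,Y)$ and preserves covariances.

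*Oscillation.* Let $Y$ be a continuous centered Gaussian field on a cube of side $\ell$, with $\operatorname{Var}(Y(u)-Y(u'))\le A|u-u'|^2/\ell^2$. Dudley's bound and the Borell–TIS inequality [16] give

$$\mathbb E\exp\sup_{u,u'}|Y(u)-Y(u')|\le C(A,D).\tag{S8}$$

## II. DERIVATION OF THE UPPER BOUND ON THE DEFICIT

### A. The decoder

Put $\delta=\lceil\sqrt T\rceil\log2$ and $t_i=i\delta$. On the block $[t_{i-1},t_i)$, lower $z(t)$ to the constant $\min\{z(t_i),z_s\}$. This cannot decrease $\Delta$, and by monotonicity it changes $\int\psi(z)\,dt$ by $O(\delta)$. We may therefore work with this step profile, for which $\psi(z)=R(z)$.

Let $M\le T/\delta$ be the number of blocks with $z>1$. If $M=0$, the bound $\Delta\le I_{\rm in}$ suffices. Otherwise take $a(t)$ from (S6), and let $\hat\phi$ be a measurable maximizer of $W_a$. Since $s$ is Lipschitz,

$$\Delta\le C\,\mathbb E|\hat\phi-\phi|^2,$$

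with distance measured on the torus. The estimates below are translation invariant, so we set $\phi=0$.

### B. The maximum of the noise

Let $a_i$ be the value of $a$ on block $i\le M$, and let $Y_i$ be the centered readout of that block. Put $p_i=\max\{1,1/a_i\}$. Then $p_i$ is non-decreasing, $p_ia_i\le2$, and $1/p_i+p_ia_i^2=\mu(a_i)$.

Let $Q$ be a cube of side $e^{-t_i}$, and tilt by $p_iY_i(u_0)$ for some $u_0\in Q$. The increments $Y_i(u)-Y_i(u_0)$ acquire a non-positive mean. Equations (S3), (S4) and (S8) therefore give

$$\mathbb E\sup_Qe^{p_iY_i}\le C\exp(D\delta p_i^2a_i^2).$$

Let $U_i$ be the supremum of $\exp(Y_{i+1}+\dots+Y_M)$ over a cube of side $e^{-t_i}$, with $U_M=1$. By stationarity its law does not depend on the position of the cube. A cube of side $e^{-t_{i-1}}$ splits into $e^{D\delta}$ such cubes. Bounding the maximum over them by a sum, and using the independence of the blocks, gives

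$$\|U_{i-1}\|_{p_i}\le Ce^{D\delta\mu(a_i)}\|U_i\|_{p_i}.$$

Since $\|U_i\|_{p_i}\le\|U_i\|_{p_{i+1}}$, we can iterate this to obtain

$$\mathbb E\,U_j\le C^M\exp\Big(D\int_{t_j}^\infty\mu(a)\,dt\Big).\tag{S9}$$

### C. Errors at a given scale

Let $A_0=\{|u|>e^{-t_1}\}$, and let $A_j=\{e^{-t_{j+1}}<|u|\le e^{-t_j}\}$ for $1\le j<M$. Each $A_j$ is covered by $C$ cubes of side $e^{-t_j}$, and

$$\mathbb P(\hat\phi\in A_j)\le\mathbb E\sup_{u\in A_j}e^{W_a(u)-W_a(0)}.$$

Split $a$ at $t_j$. By independence, the right side is at most the product of the corresponding expectations for the two parts.

For the part $t<t_j$, the increment has non-positive mean. Its factor is at most $C$ by (S4) and (S8).

For the other part, write $a'=a\mathbf 1_{t\ge t_j}$. On $A_j$, both $|K_{a'\sqrt z}|$ and $|K_{a'^2}|$ are at most $C\delta$. This follows from (S3) for block $j+1$ and from (S5) for the later blocks together. After tilting by $-W_{a'}(0)$, the second factor is therefore at most

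$$\exp\Big(C\delta-K_{a'\sqrt z}(0)+\tfrac12K_{a'^2}(0)\Big)\,\mathbb E\,U_j.$$

Equations (S3), (S9) and the first identity in (S7) now give

$$\mathbb P(\hat\phi\in A_j)\le\exp\Big(-D\int_{t_j}^\infty\psi(z)\,dt+C\sqrt T\Big).$$

Finally, $2t_j\ge D\int_0^{t_j}\psi(z)\,dt$, and $\psi(z)=0$ beyond $t_M$. Hence

$$\Delta\le Ce^{-2t_M}+C\sum_{j<M}e^{-2t_j}\,\mathbb P(\hat\phi\in A_j)\le\exp\Big(-D\int_0^\infty\psi(z)\,dt+C\sqrt T\Big).$$

With (S2), this is the left inequality of Eq. (6).

## III. DERIVATION OF THE LOWER BOUND ON THE DEFICIT

### A. Reduction to two neighboring cubes

Put

$$t_s=D^{-1}\log n_s,\qquad \tau=t_s+\tfrac12\log(\omega T)+\tau_0,\qquad \ell=e^{-\tau},$$

where $\tau_0$ is a large constant. Then $z(t)\le z_s$ for $t\ge t_s$. By the definition of $\omega$ and (S1),

$$\sum_{t(k)<\tau}\frac{z_{n(k)}}{n(k)}|k|^2\le C\omega Te^{2t_s}+Ce^{2\tau}\le C\ell^{-2}.\tag{S10}$$

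We prove that

$$\log\frac1\Delta\le2\tau+D\int_\tau^\infty R(z)\,dt+C\sqrt T.\tag{S11}$$

Since $\psi(z)=2/D$ before $t_s$ and $\psi(z)=R(z)$ after it, this implies the right inequality of Eq. (6). By Sec. I A, it suffices to prove (S11) for finite truncations, keeping $\tau$ and $T$ fixed.

Let $\mathbb E_0$ denote expectation for pure noise, $r=\xi$. The likelihood ratio of $\phi=u$ to pure noise is

$$\mathcal L_u=\exp\big(W_{\sqrt z}(u)-K_z(0)/2\big).$$

Take a cube $Q$ of side $\ell$ and its translate $Q'=Q+2\ell e_1$. Let $\mathcal L_Q$ and $\mathcal L_{Q'}$ be the averages of $\mathcal L_u$ over them.

There is a fixed cube on which $|s'(\eta_1)|\ge1/C$. It contains at least $\ell^{-D}/C$ disjoint translates of $Q\cup Q'$. For each translate, any estimate of $s(\eta_1)$ is wrong by at least $\ell/C$ throughout one of the two cubes. The input density is bounded below and the model is translation invariant, so

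$$\Delta\ge C^{-1}\ell^2\,\mathbb E_0\min\{\mathcal L_Q,\mathcal L_{Q'}\}.\tag{S12}$$

Factor $\mathcal L_u=\mathcal L_u^<\mathcal L_u^>$ into the independent parts $t<\tau$ and $t\ge\tau$, and fix $u_0\in Q$. Under $\phi=u_0$, (S10) shows that $\log(\mathcal L^<_u/\mathcal L^<_{u_0})$ has bounded mean on $Q\cup Q'$ and that its centered part satisfies (S8). Jensen's inequality then gives $\mathbb E_0\inf_{Q\cup Q'}\mathcal L^<_u\ge1/C$.

We may thus replace $\mathcal L$ by $\mathcal L^>$ in (S12). In the next two subsections, the weights $a$ and $b$ of (S6), and all integrals, are restricted to $t\ge\tau$.

### B. Truncation of the likelihood

Put $\widetilde{\mathcal L}_u=\exp(W_b(u)-K_{b^2}(0)/2)$. Then

$$\mathcal L^>_u=\widetilde{\mathcal L}_u\exp\Big(W_a(u)-K_{ab}(0)-\tfrac12K_{a^2}(0)\Big).$$

For integers $j\ge0$, let

$$b_j=b\,\mathbf 1_{t<\tau+j},\qquad v_j=K_{b_j^2}(0),\qquad H_j=A\sqrt T+\tfrac12(1-z_-)(j-T)_+,$$

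where $A$ is a large constant. Define the event

$$\mathcal G_u=\big\{W_a(u)\ge K_{ab}(0)-A\sqrt T,\ \text{ and } W_{b_j}(u)\le v_j+H_j\text{ for all }j\big\}.$$

Let $X$ and $X'$ be the averages of $\widetilde{\mathcal L}_u\mathbf 1_{\mathcal G_u}$ over $Q$ and $Q'$. By (S3),

$$\min\{\mathcal L^>_Q,\mathcal L^>_{Q'}\}\ge\exp\Big(-D\int a^2dt-C\sqrt T\Big)\min\{X,X'\}.\tag{S13}$$

Since $\min\{X,X'\}\ge XX'/(X+X')$, the Cauchy–Schwarz inequality gives

$$\mathbb E_0\min\{X,X'\}\ge\frac{(\mathbb E_0XX')^2}{\mathbb E_0X^2X'+\mathbb E_0XX'^2}.\tag{S14}$$

### C. The moments

Let $u\in Q$ and $u'\in Q'$. By (S5), the kernels $K_{b^2}$, $K_{ab}$ and $K_{b_j^2}$ are $O(1)$ at $u-u'$, uniformly in $j$. The weight $\widetilde{\mathcal L}_u\widetilde{\mathcal L}_{u'}$ thus has expectation $e^{O(1)}$.

After tilting by this weight, $W_a(u)$ has mean $K_{ab}(0)+O(1)$. Its variance is at most $CT$, because $a$ vanishes for $t\ge T$. Also, $W_{b_j}(u)$ has mean $v_j+O(1)$, and its centered part is a Gaussian random walk in $j$ with step variances at most $C$.

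Apply Chebyshev's inequality to $W_a(u)$. For the walk, apply Kolmogorov's maximal inequality up to step $\lceil T\rceil$, and the exponential martingale bound for a linear barrier afterwards. For large $A$, these give $\mathcal G_u$ tilted probability at least $3/4$. The same holds for $\mathcal G_{u'}$, so

$$\mathbb E_0XX'\ge1/C.\tag{S15}$$

Now take a second point $w\in Q$, and choose $j\ge0$ with

$$e^{-j-1}<\frac{|u-w|}{\sqrt D\,\ell}\le e^{-j}.$$

The fraction of pairs $(u,w)$ with a given $j$ is at most $Ce^{-Dj}$. By (S4) and (S5), both $K_{b_j^2}(u-w)$ and $K_{b^2}(u-w)$ equal $v_j+O(1)$.

The weight $\widetilde{\mathcal L}_u\widetilde{\mathcal L}_w\widetilde{\mathcal L}_{u'}$ therefore has expectation $e^{v_j+O(1)}$. After tilting by it, $W_{b_j}(u)$ has mean $2v_j+O(1)$ and variance $v_j$. Markov's inequality for $e^{-W_{b_j}(u)}$ bounds the tilted probability of $\mathcal G_u$ by $Ce^{H_j-v_j/2}$. Hence

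$$\mathbb E_0X^2X'\le C\sum_{j\ge0}e^{v_j/2-Dj+H_j}.$$

Since $b^2\le z_-$ for $t\ge T$, (S3) gives

$$\frac{v_j}2-Dj\le D\int(b^2-1)_+dt-(1-z_-)(j-T)_++C.$$

Summing over $j$, we obtain

$$\mathbb E_0X^2X'\le\exp\Big(D\int(b^2-1)_+dt+C\sqrt T\Big),\tag{S16}$$

and likewise for $\mathbb E_0XX'^2$. Equations (S12)–(S16) and the second identity in (S7) prove (S11). This completes the proof of Theorem 1. ∎

### D. Specialization to the power law

Let $1<\alpha\le\alpha_c$ and take $z_-=1/2$. The sequence $z_nn^{2/D}$ is non-decreasing, so $\omega\le z_s$. Also $T\le C\log(2+z)/\epsilon$. Comparison with an integral gives

$$\sum_n\frac{\psi(zn^{-\epsilon})}n=\frac{G(z)}\epsilon+O(1),$$

which proves Eq. (7) in this range.

Let $\alpha>\alpha_c$. Monotonicity gives $\Delta(\alpha)\ge\Delta(\alpha_c)$. In the other direction, the angle of $r_{e_1}$ estimates $\phi_1$ with error at most $C|\xi_{e_1}|/c$, so $\Delta\le C/(2+z)$. Since $DG(z)/2=\log(2+z)+O(1)$, Eq. (7) follows again.

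If $z<1$ and $\alpha\ge1$, apply Theorem 1 with $z_-=z$. Then $T=\omega=1$ and the sum vanishes, so $\Delta$ is bounded below uniformly in $\alpha$.

If $\alpha=1$ and $z>1$, truncation at rank $m$ gives $\log(1/\Delta)\ge\psi(z)\log m-C\sqrt{1+\log m}$. Letting $m\to\infty$ shows that $\Delta=0$.

If $\alpha<1$, raising finitely many $\lambda_n$ makes every $z_n\ge2$. For the modified code, $s(\eta_1)$ is almost surely a function of $r$. The modification shifts only finitely many Gaussian coordinates, so it preserves the null sets of the law of $(\eta,r)$. The original code therefore also has $\Delta=0$. This proves Theorem 2. ∎

## IV. DERIVATION OF THE OPTIMUM AT FIXED GAIN

In this section constants depend on $D$, $\rho$ and $x_0$. Put

$$\mathcal M=\mathbb E\operatorname{Var}(\eta_1\mid r),\qquad \ell^2=\frac{\sigma_0^2}{\rho^2+S_N},\qquad w_k=2^{-D}n(k)^{-\alpha}.$$

By Eqs. (3) and (4), Eq. (8) says that $\mathcal M/\ell^2\to1$. We prove this along an arbitrary sequence with $\sigma_0\to0$ and $\alpha\ge\alpha_c-x_0/L$, using the likelihood-ratio method of Ref. [5].

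### A. The posterior

Draw $\eta'$ from the posterior, independently of $\eta$ given $r$, and set $v=(\eta'-\eta)/\ell$. Then $\mathcal M=\ell^2\mathbb Ev_1^2/2$. Let $m(\phi)$ be the noiseless response. Given $(\eta,\xi)$, the density of $v$ is proportional to $e^{F(v)}$, where

$$F(v)=\frac{(m(\phi+\ell v)-m(\phi))\cdot\xi}{\sigma_0^2}-\frac{\ell\,\eta\cdot v}{\sigma_1^2}-\frac{\Psi(v)}2,$$

$$\Psi(v)=\frac{\rho^2|v|^2+2\ell^{-2}\sum_kw_k\big(1-\cos(\ell k\cdot v)\big)}{\rho^2+S_N}.$$

The conditional law of the first term given $\eta$ does not depend on $\eta$. Thus $F$ is a Gaussian field with $F(0)=0$, mean $-\Psi/2$, and increment variances $\Psi(v-v')$.

Let $\chi=\min\{1,D(\alpha-\alpha_c)_+\}$. For $|k|\le\sigma_0^{-2}$ we have $w_k\le C|k|^{-D-2-\chi}$. Hence $S_N\le CL$, and eventually $\sigma_0^2\le\ell\le\sigma_0/\rho$. Summing the power-law tail also gives $\sum_{|k|>1/\ell}w_k\le C\ell^{2+\chi}$.

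By lattice symmetry, $\sum_{n(k)\le N}w_k(k\cdot v)^2=S_N|v|^2$. We use $|2(1-\cos x)-x^2|\le x^4$ for $n(k)\le N$. For the remaining $k$, we use $2(1-\cos x)\le x^2$ if $|k|\le1/\ell$, and $2(1-\cos x)\le4$ otherwise. The result is

$$\big|\Psi(v)-|v|^2\big|\le C(1+|v|^4)\,\frac{\sigma_0^{\chi}\log(2+S_N)}{\rho^2+S_N}.\tag{S17}$$

The last fraction tends to zero. Along a subsequence on which $\chi$ has a positive limit, $\sigma_0^\chi\to0$. Along one on which $\chi\to0$, we have $\alpha\to\alpha_c$, and $S_N\to\infty$ by Fatou's lemma.

We also need a global lower bound. Let $S'=\sum_{|k|\le1/(\ell|v|)}w_kk_1^2$. Since $2(1-\cos x)\ge x^2/2$ for $|x|\le1$, and $S_N\le S'+C\log(2+|v|)$,

$$\Psi(v)\ge\frac{|v|^2}2\,\frac{\rho^2+S'}{\rho^2+S_N}\ge\frac{|v|^2}{C\log(2+|v|)}.\tag{S18}$$

Let $\bar F_v$ be the average of $F$ over the unit cube centered at $v$. Jensen's inequality gives $\int e^F\ge e^{\bar F_v}$ for every $v$. The unconditional density of $v$ is therefore at most

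$$\mathbb E\exp\Big(\tfrac12F(v)+\tfrac12\big(F(v)-\bar F_v\big)-\tfrac12\bar F_0\Big).$$

The function $\sqrt\Psi$ is subadditive, and it is bounded on the unit cube by (S17). The Gaussian exponent thus has mean at most $-\Psi/4+C(1+\sqrt\Psi)$ and standard deviation at most $\sqrt\Psi/2+C$. The density is at most $Ce^{-\Psi(v)/9}$, so (S18) makes $|v|^2$ uniformly integrable.

Let $B$ be the vector with entries $F(e_i)-\mathbb EF(e_i)$. By (S17), the covariance of $F$ converges locally uniformly to $v\cdot v'$. Hence $B$ converges in law to $\mathcal N(0,\mathrm{Id})$, and

$$\mathbb E\big|e^{F(v)}-e^{v\cdot B-|v|^2/2}\big|\to0$$

locally uniformly. Conditioned on any fixed ball, the posterior and $\mathcal N(B,\mathrm{Id})$ therefore have total variation distance tending to zero in probability. The tail bound removes the conditioning, so $v$ converges in law to $\mathcal N(0,2\,\mathrm{Id})$. Uniform integrability gives $\mathcal M/\ell^2\to1$.

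Finally, let $\alpha=\alpha_c+x/L$ with $x\ge-x_0$. In $S_N$ we may replace $k_1^2$ by $|k|^2/D=\beta n(k)^{2/D}(1+O(1/|k|))$. Summation by parts with (S1) gives

$$S_N=\beta\int_1^Ny^{-1-x/L}dy+O(1)=\frac{\beta L}{h(x)}+O(1).\tag{S19}$$

This proves Theorem 3(a).

### B. Location of the maximum

Maximizing $J$ is equivalent to minimizing

$$\Phi(\alpha)=\frac{\beta\mathcal M}{\sigma_0^2}-g\,q(\alpha).$$

The function $q$ is increasing, concave and bounded above, with $q(\alpha_c)=0$ and $q'(\alpha_c)=1$. As in (S19), $S_\infty=\beta/(\alpha-\alpha_c)+O(1)$ for $\alpha>\alpha_c$. These facts show that $0<g_*\le1$.

Suppose that $g<g_*$. By part (a), $\Phi(\alpha_c)=(1+o(1))/L$. For $\alpha\le\alpha_c-2/(gL)$, concavity gives $\Phi\ge2/L$. For $\alpha\ge\alpha_c+\nu$ with $\nu>0$ fixed, part (a) and $S_N\le S_\infty$ give

$$\Phi(\alpha)\ge(g_*-g-o(1))\,q(\alpha_c+\nu).$$

Minimizers therefore exist by continuity, tend to $\alpha_c$, and have $x=L(\alpha-\alpha_c)\ge-2/g$.

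Along any sequence with $\alpha\to\alpha_c$ and $x$ bounded below, (S19) gives

$$L\Phi=(1+o(1))\,h(x)-(g+o(1))\,x.$$

Since $h(x)\ge x$ and $g<1$, the minimizing values of $x$ are bounded. Their limit points minimize $h(x)-gx$. The function $h(x)=\frac x2+\frac x2\coth\frac x2$ is strictly convex, and $h'$ increases from $0$ to $1$ with $h'(0)=1/2$. This proves part (b).

If $g>g_*$, some fixed $\alpha_0>\alpha_c$ has $\lim\Phi(\alpha_0)<0$. On the other hand, $\Phi(\alpha)\ge-g(\alpha-\alpha_c)$ for every $\alpha$. This proves part (c). ∎

For the example $D=\rho=1$, we have $q(\infty)=(\zeta(3)-1)/|\zeta'(3)|\approx1.0198$. Letting $\alpha\to\infty$ in the definition of $g_*$ gives $g_*<1/2$. The bounds $\zeta(1+y)\le1+1/y$ and $q(3+y)\le\min\{y,1.02\}$ give $g_*\ge1/3.04$.

## V. DERIVATION OF THE OPTIMUM WITH ADJUSTABLE GAIN

Here constants depend on $D$, $\sigma_0$ and $\sigma_1$. Maximizing $J$ is equivalent to minimizing $\Delta+\gamma E$.

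### A. Power laws

The ratio $\psi(z)/z$ vanishes for $z\le1$, increases strictly on $[1,z_s]$, and decreases afterwards. It follows that $\psi-G$ increases from zero on $[1,z_s]$ and then decreases strictly to $-\infty$. Since $(G/z)'=(\psi-G)/z^2$, the ratio $G(z)/z$ has a unique maximum. It lies at the point $z^*>z_s$ where $G=2/D$, and the second derivative is negative there.

Direct integration gives $G(z_s)=\log(8/3)$ for $D=1$ and $G(z_s)=\kappa^2-2\kappa+2\log(1+\kappa)$ for $D\ge2$. Beyond $z_s$, we have $G(z)=G(z_s)+(2/D)\log(z/z_s)$. This yields Eq. (10).

By (S3), $Z(\alpha)=1/(\alpha-1)+O(1)$. The frequencies of rank one give $Z\ge2^{1-D}$. Thus $E=2\sigma_0^2zZ(\alpha)\asymp z/\epsilon$.

Consider the trial code with $z=z^*$ and $1/\epsilon=\frac D2(\Gamma+A\sqrt\Gamma)$. For a large constant $A$, Eq. (7) gives $\Delta\le\gamma$. Every code that performs at least as well satisfies

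$$E\le Dz^*\sigma_0^2\Gamma+C\sqrt\Gamma,\qquad \Delta\le C\gamma\Gamma.\tag{S20}$$

The first inequality gives $z/\epsilon\le C\Gamma$. The second forces $z>1/2$, because Theorem 1 bounds $\Delta$ below uniformly for $z\le1/2$. The error in Eq. (7) is therefore $O(\sqrt\Gamma)$, and

$$G(z)/\epsilon\ge\Gamma-C\sqrt\Gamma.\tag{S21}$$

Consequently $G(z)/z\ge1/C$, so $z$ stays in a compact subset of $(1,\infty)$ and $\epsilon=\alpha-1\asymp1/\Gamma$. A maximizer exists by continuity. Equation (S20) now reads

$$z/\epsilon\le\tfrac D2z^*\Gamma+C\sqrt\Gamma.\tag{S22}$$

Dividing (S21) by (S22) shows that $G(z)/z$ is within $O(\Gamma^{-1/2})$ of its maximum. Hence $z=z^*+O(\Gamma^{-1/4})$. Substituting into (S21) and (S22) bounds $\epsilon$ on both sides, which gives Eq. (11).

At a maximizer, then, $\gamma E=(1+o(1))Dz^*\sigma_0^2\gamma\Gamma$. The trial code gives the matching upper bound on $\Delta+\gamma E$. This proves Theorem 4(a).

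### B. Admissible spectra

Use the trial spectrum $z_n=z_s\mathbf 1_{n\le m}$, with $\log m=\frac D2(\Gamma+A\sqrt\Gamma)$. For large $A$, Theorem 1 gives $\Delta\le\gamma$. Any spectrum within $\gamma$ of the optimum therefore has

$$E\le Dz_s\sigma_0^2\Gamma+C\sqrt\Gamma,\qquad \Delta\le C\gamma\Gamma.$$

With $z_-=1/2$, the energy bound and (S1) give $T\le C\Gamma$ and $\omega\le\max\{1,z_1\}\le C\Gamma$. Put $y_n=\min\{z_n,2z_s\}$. Theorem 1 and (S3) yield

$$\Gamma-C\sqrt\Gamma\le\sum_n\frac{\psi(y_n)}n\le\frac{2}{Dz_s}\sum_n\frac{y_n}n\le\frac{E}{Dz_s\sigma_0^2}+C\le\Gamma+C\sqrt\Gamma.$$

This proves the statement about $E$.

Fix a small $\nu>0$. The ratio $\psi(y)/y$ attains its maximum $2/(Dz_s)$ only at $z_s$. The ranks with $|z_n-z_s|\ge\nu$ therefore contribute $O_\nu(\sqrt\Gamma)$ to $\sum y_n/n$. By monotonicity, the other ranks form an interval $[n',n'']$, and the displayed inequalities give

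$$\log n'=O_\nu(\sqrt\Gamma),\qquad \log n''=\big(1+O(\nu)+o(1)\big)\tfrac D2\Gamma.$$

Beyond $n''$, the sequence $z_n$ is non-increasing and $\sum_{n>n''}z_n/n=O_\nu(\sqrt\Gamma)$. Letting $\gamma\to0$ and then $\nu\to0$ gives both limits in Theorem 4(b). ∎
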